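# Limits of Contractive Stochastic Approximation for Average-Reward Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample bounds for average-reward Q-learning are often proved by treating each update as an unbiased sample of a seminorm contraction with fixed point $Q^*$. We ask how much a better choice of this sample can gain. We allow any rule that updates a single Q-table through adaptive calls to a generative model, under second-moment bounds on its output and on its number of calls.

On MDPs with at least two states and two actions and $J$-step ergodicity coefficient at most $\gamma$, the best worst-case contraction factor of such a rule is exactly $\gamma^{1/J}$, even when the seminorm is adapted to the MDP. In the span seminorm, with $J\ge2$ and at least four states, no uniform factor below one is possible.

For $J=1$, $\gamma$ close to one and at least three states, every fixed span-contractive rule with deterministic step sizes needs $\Omega(|\mathcal S||\mathcal A|(1-\gamma)^{-4}\epsilon^{-2})$ samples to reach and keep accuracy $\epsilon$ as $\epsilon\to0$. One-step Q-learning matches this bound up to a logarithmic factor, while a plug-in estimator achieves exponent three.

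## 1 Introduction

Zhang, Zhang and Maguluri [1] analyze average-reward Q-learning through the recursion

$$Q_{t+1}=Q_t+\eta_t\big(\hat F(Q_t)-Q_t\big).\tag{1.1}$$

Their Assumption 4 requires $\hat F$ to be an unbiased sample of a seminorm contraction, with controlled variance. Taking this property to hold for a $J$-step sample operator, with factor $\gamma$ in the span seminorm, they obtain the sample complexity $\tilde O(|\mathcal S||\mathcal A|J^3(1-\gamma)^{-5}\epsilon^{-2})$.

The framework leaves the operator open, which raises two questions. If an MDP mixes in $J$ steps, can some sample operator turn this into a contraction? Can a well-designed operator make (1.1) statistically optimal? We answer both by proving lower bounds that hold for all such operators at once.

### 1.1 Contributions and Summary of Techniques

**Contraction factors.** Suppose the $J$-step ergodicity coefficient is at most $\gamma$. No operator in the framework contracts faster than $\gamma^{1/J}$ in the worst case, however many samples it uses. For $J\ge2$ and at least four states, none has a uniform factor below one in the span seminorm (Theorem 1). This does not contradict the conditional result of [1]. It shows that the hypothesis of that result cannot be derived from $J$-step mixing, for their operator or any other.

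**Sample complexity.** For $J=1$ and the span seminorm, the best exponent of $1/(1-\gamma)$ available in the framework is four (Theorems 2 and 3). The bound of [1] can thus be improved by one power, but no choice of operator reaches the exponent three of the plug-in estimator. The lower bound is asymptotic: the operator is held fixed as $\epsilon\to0$.

**Techniques.** The mean of a sample operator is differentiable in the transition kernel. Near $Q^*$ it must therefore apply one linear map to the Bellman residual, and this map must serve all optimal policies simultaneously. On an MDP where all actions tie, span contraction forces the map to be essentially a single step size, combined with averaging over the actions of each state. The same scalar then governs both the maximization bias and the speed at which errors are forgotten.

### 1.2 Related Literature

**Seminorm contraction.** The theory of [1] is extended in [2]. Chen et al. [3] obtain a contraction for a lazy Bellman operator in an instance-dependent seminorm. The achievability part of Theorem 1(a) uses the same extremal-norm construction.

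**Suboptimality of Q-learning.** The closest work is Li et al. [4]. They show that discounted Q-learning, for specific step-size families, has exponent four because of maximization bias. The minimax exponent in that setting is three [5] and is attained by variance reduction [6]. Zurek and Chen [7] give a cubic bound for model-free bias estimation in unichain average-reward MDPs. The lower bound of [4] is non-asymptotic and concerns one algorithm. Ours uses the same bias mechanism and covers every span-contractive rule. Theorem 3 adapts the variance arguments of [4, 5] and is included to certify tightness.

**Limits of multi-step operators.** Efroni et al. [8] show that a natural rollout backup need not contract. Rowland et al. [9] prove a trade-off between variance, contraction and bias for off-policy evaluation, caused by limited data coverage. Goyal and Grand-Clément [10] bound the speed of first-order methods with exact Bellman evaluations. Our obstruction persists with full coverage and arbitrarily large batches. It builds on the principle that nondifferentiable functionals have no unbiased estimators; see Hirano and Porter [11].

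## 2 The Average-Reward Problem Setting

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, with $|\mathcal S|,|\mathcal A|\ge2$, and let $n=|\mathcal X|$. The reward $R:\mathcal X\to[0,1]$ is known and the kernel $p$ is unknown. A call to the generative model at $x\in\mathcal X$ returns an independent draw from $p(\cdot|x)$.

We write $\|q\|=\max q-\min q$ for the span seminorm and $\equiv$ for equality up to an additive constant. Operator norms refer to the quotient by constants. A function of the state is identified with a table that does not depend on the action. Define

$$Pv(x)=\sum_{s'}p(s'|x)v(s'),\qquad V_Q(s)=\max_aQ(s,a),\qquad H_pQ=R+PV_Q .$$

For a possibly randomized policy $\mu$, let $\Pi_\mu q(s)=\sum_a\mu(a|s)q(s,a)$ and $P_\mu=P\Pi_\mu$. The $J$-step ergodicity coefficient is

$$\gamma_J(p)=\max_{\mu_1,\dots,\mu_J}\|P_{\mu_1}\cdots P_{\mu_J}\|.$$

Thus $\gamma_1(p)$ is the largest total variation distance between two rows of $p$, and $\gamma_J\le\gamma_1^J$. For $\gamma\in(0,1)$, let $\mathfrak M_J(\gamma)$ be the class of MDPs with $\gamma_J(p)\le\gamma$.

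For any $Q,Q'$, the difference $V_Q-V_{Q'}$ lies, at each state, between the smallest and largest entries of $Q-Q'$. Hence

$$H_pQ-H_pQ'=P_\mu(Q-Q')\quad\text{for some randomized }\mu.\tag{2.1}$$

On $\mathfrak M_J(\gamma)$, the $J$-fold composition of $H_p$ is therefore a $\gamma$-contraction. The solution $Q_p^*$ of $H_pQ\equiv Q$ is unique up to constants, is continuous in $p$, and satisfies $\|Q_p^*\|\le J/(1-\gamma)$. We write $V^*=V_{Q_p^*}$ and $\sigma^2(x)=\operatorname{Var}_{p(\cdot|x)}V^*$.

## 3 Contraction Factors of Sample Operators

### 3.1 Problem Formulation

A *sampler* is a randomized procedure that receives $Q$ and $R$, makes a random number $N$ of adaptively chosen calls, and returns a table $\hat F(Q)$. Let $F_p(Q)=\mathbb E_p\hat F(Q)$.

**Assumption 1.** There are constants $K,C_0,\bar N$ such that the following hold for every MDP in the class and all $Q,Q'$.

1. *Contraction.* $\|F_p(Q)-F_p(Q')\|_p\le\rho_p\|Q-Q'\|_p$, where $\rho_p<1$ and the seminorm $\|\cdot\|_p$ may depend on the MDP, with $K^{-1}\|q\|\le\|q\|_p\le K\|q\|$.
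2. *Fixed point.* $F_p(Q_p^*)\equiv Q_p^*$.
3. *Variance.* $\mathbb E_p\|\hat F(Q)-F_p(Q)\|^2\le C_0(1+\|Q-Q_p^*\|^2)$.
4. *Cost.* $\mathbb E_pN\le\bar N$ and $\mathbb E_pN^2\le C_0$.

Such a sampler is *admissible*, and its *factor* is $\rho=\sup_p\rho_p$. It is *span-admissible* if $\|\cdot\|_p=\|\cdot\|$.

Conditions 1–3 are Assumption 4 of [1], imposed on a whole class with $Q^*$ as the fixed point. The basic example is the one-step sampler $\hat F(Q)(x)=R(x)+V_Q(s'_x)$ with $s'_x\sim p(\cdot|x)$, for which $\bar N=n$. Batched, multi-step, trace-based and preconditioned rules are covered whenever they meet these conditions.

### 3.2 Local Form of an Admissible Sampler

Call an MDP in $\mathfrak M_J(\gamma)$ *regular* if all entries of $p$ are positive, $\gamma_J(p)<\gamma$, and $V^*$ is not constant. This is an open condition on $p$.

**Lemma 1.** *Fix $R$ and an admissible sampler. For each regular $p$ there is an invertible linear map $M_p$ on tables modulo constants, continuous in $p$, such that:*

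*(a) $F_p(Q)-Q\equiv M_p(H_pQ-Q)+o(\|Q-Q_p^*\|)$.*

*(b) $\|I-M_p(I-P_\mu)\|_p\le\rho_p$ for every deterministic policy $\mu$ that is greedy for $Q_p^*$.*

*(c) Let $Z_x$ be the sum of $(V^*(s')-PV^*(x))/\sigma^2(x)$ over the answers $s'$ to the calls made at $x$. Then $\mathbb E_p[\hat F(Q)Z_x]\to M_p\mathbf 1_x$ as $\|Q-Q_p^*\|\to0$. The variables $Z_x^2$ are uniformly integrable for $\|Q\|$ bounded.*

### 3.3 Optimal Contraction Factors

**Theorem 1.** *Let $\gamma\in(0,1)$ and $J\ge1$.*

*(a) Every admissible sampler on $\mathfrak M_J(\gamma)$ has $\rho\ge\gamma^{1/J}$. The one-step sampler attains this value in suitable seminorms.*

*(b) If $J\ge2$ and $|\mathcal S|\ge4$, no span-admissible sampler on $\mathfrak M_J(\gamma)$ has $\rho<1$.*

*(c) If $J=1$ and $\gamma>1/2$, the bound $\rho\ge\gamma$ persists when condition 1 is replaced by $\|F_p(Q)-Q_p^*\|\le\rho\|Q-Q_p^*\|$.*

Part (b) holds however small $\gamma$ is. Its proof uses MDPs that mix perfectly in two steps.

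## 4 Sample Complexity of Span-Contractive Schemes

### 4.1 Lower Bound

We run (1.1) from a deterministic table $Q_0$, with fresh samples at each iteration and deterministic step sizes in $[0,1]$. Subtracting a constant from the table after each iteration changes nothing below. The sample budget for $T$ iterations is $T\bar N$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $|\mathcal S|\ge3$ and $1-\gamma\le1/2000$, and fix a span-admissible sampler on $\mathfrak M_1(\gamma)$. There are two MDPs in this class for which the following hold for every $Q_0$, where $\mathrm{err}_t$ is the larger of their two values of $\mathbb E\|Q_t-Q^*\|^2$.*

*(a) For every step-size sequence,*
$$\limsup_{t\to\infty}\;t\bar N\,\mathrm{err}_t\ \ge\ \frac{c\,|\mathcal S||\mathcal A|}{(1-\gamma)^4}.$$

*(b) There is $\epsilon_0>0$, depending on the sampler and the class, such that the following holds for all $\epsilon\le\epsilon_0$. Let the step sizes be positive with $(t+1)\eta_t$ nondecreasing; they may depend on $\epsilon$. If $T\ge1$ and $\mathrm{err}_t\le\epsilon^2$ for $T\le t\le2T$, then*
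$$T\bar N\ \ge\ \frac{c\,|\mathcal S||\mathcal A|}{(1-\gamma)^4\epsilon^2}.$$

Part (b) covers every schedule $\eta_t=a/(t+b)^\xi\le1$ with $b\ge1$ and $\xi\in[0,1]$. This includes the constant and diminishing step sizes of [1].

The class $\mathfrak M_J(\gamma)$ contains $\mathfrak M_1(\gamma^{1/J})$, and $1-\gamma^{1/J}\le\log(1/\gamma)/J$. For fixed $\gamma$ and large $J$, Theorem 2 therefore forces a budget of order $nJ^4\epsilon^{-2}$ on this subclass. So a $J^3$ dependence is out of reach for span-admissible samplers even where they exist.

The proof rests on the following rigidity property.

**Lemma 2.** *Let $|\mathcal S|\ge3$ and $0<\delta\le10^{-3}$. Suppose a linear map $M$ on tables modulo constants satisfies*
$$\|I-M(I-(1-\delta)\Pi_\mu)\|<1$$
*for every deterministic $\mu$. Then there are $m>0$ and a stochastic matrix $G$, block diagonal with one block per state, such that*
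$$\|mM^{-1}-G\|\le96\delta .$$
*Moreover, each map $M(I-(1-\delta)\Pi_\mu)$ has an eigenvalue of modulus less than $2m\delta$.*

Informally, $m\eta$ acts as the step size for the whole table. Estimates of tied actions fluctuate by at least order $\sqrt{m\eta n/(\delta\bar N)}$, and the maximum turns this into a bias $1/\delta$ times larger. Forgetting an error takes order $1/(m\eta\delta)$ iterations. Eliminating $m\eta$ gives the fourth power.

### 4.2 Matching Upper Bound

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every MDP in $\mathfrak M_1(\gamma)$.*

*(a) The one-step sampler with $\eta_t=1/(1+(1-\gamma)t)$ satisfies*
$$\limsup_{T\to\infty}T\,\mathbb E\|Q_T-Q^*\|^2\le\frac{C\log n}{(1-\gamma)^4}.$$

*(b) Let $\hat p$ be the empirical kernel from $T$ calls per pair. Set $\hat Q=Q^*_{\hat p}$ if $\gamma_1(\hat p)\le(1+\gamma)/2$, and $\hat Q=0$ otherwise. Then*
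$$\limsup_{T\to\infty}T\,\mathbb E\|\hat Q-Q^*\|^2\le\frac{C\log n}{(1-\gamma)^3}.$$

Both methods use $nT$ calls. In the range of Theorem 2, one-step Q-learning is thus asymptotically optimal among span-admissible schemes up to $O(\log n)$. In the worst case, every such scheme loses a factor $\Omega(1/((1-\gamma)\log n))$ against the plug-in estimator.

## 5 Conclusion

Within the span-contractive framework of [1], redesigning the sample operator improves neither the worst-case contraction factor nor the horizon exponent of one-step Q-learning. Further gains require leaving the framework, for example through auxiliary memory or accuracy-dependent batches, as in [6, 7]. Theorem 2 concerns the iterates themselves and does not cover averaged or extrapolated outputs. We do not know whether it extends to samplers that contract only in other seminorms.

# Appendices

## A Proofs in Section 3

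### A.1 Proof of Lemma 1

**Part (1): differentiability in the kernel.** We use differentiability in quadratic mean, as in [12, Chapter 7]. All estimates in this part are uniform over $p$ in a small neighborhood of a regular kernel and over $Q$ with $\|Q\|$ bounded.

Let $h$ be a perturbation of $p$ whose rows sum to zero. If the $i$-th call is made at $x_i$ and returns $s_i'$, set
$$Z_h=\sum_{i\le N}\frac{h(s'_i|x_i)}{p(s'_i|x_i)}.$$
Let $L$ be the likelihood ratio of the sampler's transcript under $p+h$ against $p$. Let $Z_h^{(k)}$ and $L^{(k)}$ be the same quantities for the first $k$ calls.

Since $\mathbb E(N-k)_+\le C_0/k$, orthogonality of martingale increments gives
$$\mathbb E_p(Z_h-Z_h^{(k)})^2\le C|h|^2/k.$$
As $|Z_h^{(k)}|\le Ck|h|$, the variables $Z_h^2$ with $|h|\le1$ are uniformly integrable. Bounding squared Hellinger distance by relative entropy, and applying the chain rule to the calls after the $k$-th, gives
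$$\mathbb E_p\big(\sqrt L-\sqrt{L^{(k)}}\big)^2\le C|h|^2/k.$$
For fixed $k$, Taylor expansion gives $\sqrt{L^{(k)}}=1+Z_h^{(k)}/2+O_k(|h|^2)$. Hence $\sqrt L-1-Z_h/2$ is $o(|h|)$ in $L^2$.

Let $Y$ be a difference of two entries of $\hat F(Q)$. By Assumption 1, its second moment is bounded under both $p$ and $p+h$. We have
$$\mathbb E_{p+h}Y-\mathbb E_pY-\mathbb E_p[YZ_h]=\mathbb E_p\big[Y(\sqrt L+1)(\sqrt L-1-\tfrac12Z_h)\big]+\tfrac12\mathbb E_p\big[Y(\sqrt L-1)Z_h\big].$$
The first term is $o(|h|)$ by Cauchy–Schwarz. Writing $Z_h=Z_h^{(k)}+(Z_h-Z_h^{(k)})$ bounds the second by $C(k|h|^2+|h|/\sqrt k)$ for every $k$. Therefore
$$F_{p+h}(Q)\equiv F_p(Q)+D(p,Q)h+o(|h|),\qquad D(p,Q)h:=\mathbb E_p[\hat F(Q)Z_h].\tag{A.1}$$

The map $F_p(Q)$ is continuous in $p$ by (A.1) and uniformly Lipschitz in $Q$ by condition 1, so it is jointly continuous. The derivative $D$ is a uniform limit of its difference quotients, so $D$ is jointly continuous too.

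**Part (2): the local form.** For $Q$ near $Q_p^*$ and a table $b$, define
$$h^Q[b](s'|x)=b(x)\,p(s'|x)\,\frac{V_Q(s')-PV_Q(x)}{\operatorname{Var}_{p(\cdot|x)}V_Q}.\tag{A.2}$$
Its rows sum to zero, and adding it to $p$ adds exactly $b$ to $H_pQ$. Set
$$M_pb=D(p,Q_p^*)\,h^{Q_p^*}[b].$$
This map is continuous in $p$. Perturbing $p$ along $h^{Q_p^*}[\mathbf 1]$ leaves $Q_p^*$ unchanged, so $M_p\mathbf 1\equiv0$ by condition 2. Thus $M_p$ acts on the quotient.

Part (c) follows from the continuity of $D$, because $Z_x$ is the score $Z_h$ for $h=h^{Q_p^*}[\mathbf 1_x]$.

For (a), choose $b\equiv H_pQ-Q$ with $\|b\|_\infty\le2\|Q-Q_p^*\|$, and let $h=h^Q[b]$. Then $Q$ solves the Bellman equation of $p-h$. By condition 2 and (A.1),
$$Q\equiv F_{p-h}(Q)\equiv F_p(Q)-M_pb+o(\|Q-Q_p^*\|).$$

For (b), consider the open cone of tables $e$ whose unique greedy policy is $\mu$. For such $e$ and $t>0$, we have $H_p(Q_p^*+te)=H_pQ_p^*+tP_\mu e$. By (a),
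$$F_p(Q_p^*+te)\equiv Q_p^*+t\big(I-M_p(I-P_\mu)\big)e+o(t).$$
Apply condition 1 to two such points and let $t\downarrow0$. Every table is a difference of two elements of the cone, which proves (b). Finally, $\rho_p<1$ makes $M_p(I-P_\mu)$ invertible, and hence $M_p$ as well. ∎

### A.2 Proof of Theorem 1

Given a positive kernel $p$, choose a nonconstant state function $v$ with $\|v\|\le1/2$ and put $R=1/2+v-Pv$. Then $R\in[0,1]$ and $Q_p^*\equiv v$, so every policy is greedy. We use these rewards throughout. Write $M=M_p$, and let $\mu_1$ and $\mu_2$ be the policies that always choose action 1 and action 2.

**Part (1): Theorem 1(a).** Fix $0<g<\gamma^{1/J}$. Split $\mathcal S$ into two nonempty groups, marked by $f(s)=\pm1$. Action 1 stays in the current group with probability $(1+g)/2$, and every other action stays with probability $(1-g)/2$. The next state is uniform within its group. Then $\gamma_1(p)=g$, so the MDP is regular.

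Let $q(s,1)=f(s)$ and $q(s,a)=-f(s)$ for $a\ne1$. Then $P_{\mu_1}q=gq$ and $P_{\mu_2}q=-gq$. By Lemma 1(b), both $q-(1-g)Mq$ and $q-(1+g)Mq$ have seminorm at most $\rho\|q\|_p$. Since
$$(1+g)\big(q-(1-g)Mq\big)-(1-g)\big(q-(1+g)Mq\big)=2gq,$$
we get $\rho\ge g$. Now let $g\uparrow\gamma^{1/J}$.

For achievability, set
$$\|q\|_p=\max_{0\le k<J}\ \max_{\mu_1,\dots,\mu_k}\gamma^{-k/J}\|P_{\mu_1}\cdots P_{\mu_k}q\|,$$
where the inner maximum is over arbitrary policies. Then $\|q\|\le\|q\|_p\le\|q\|/\gamma$ and $\|P_\mu q\|_p\le\gamma^{1/J}\|q\|_p$ for all $\mu$. By (2.1), the one-step sampler has factor at most $\gamma^{1/J}$.

**Part (2): Theorem 1(b).** Choose four states $s_0,\dots,s_3$. Let $\bar p$ send $(s_0,1)$ to $s_1$, $(s_0,2)$ to $s_2$, and every other pair to $s_3$. For $\delta\in(0,1)$, let $p=(1-\delta)\bar p+\delta\,\mathrm{Unif}(\mathcal S)$. Since $\bar p$ never enters $s_0$, we have $\gamma_2(p)=0$, so the MDP is regular. Put
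$$f=\mathbf 1_{(s_0,1)}-\mathbf 1_{(s_0,2)},\qquad d=\mathbf 1_{(s_1,1)}-\mathbf 1_{(s_1,2)}-\mathbf 1_{(s_2,1)}+\mathbf 1_{(s_2,2)}.$$
Then $\|f\|=\|f\pm d\|=2$, and
$$P_\mu f\equiv0\ \text{ for all }\mu,\qquad P_{\mu_1}d\equiv(1-\delta)f,\qquad P_{\mu_2}d\equiv-(1-\delta)f.$$
Lemma 1(b) applied to $f$ gives $\|f-Mf\|\le2\rho$. Applying it to $f+d$ with $\mu_1$ and to $f-d$ with $\mu_2$, and averaging, gives $\|f-\delta Mf\|\le2\rho$. Because
$$(f-\delta Mf)-\delta(f-Mf)=(1-\delta)f,$$
we obtain $\rho\ge(1-\delta)/(1+\delta)$. Let $\delta\downarrow0$.

**Part (3): Theorem 1(c).** The expansion (A.1) and the identity $M\mathbf 1\equiv0$ remain valid under the weaker condition. Fix $g\in[1/2,\gamma)$ and take $p(s'|s,a)=g\mathbf 1\{s'=s\}+(1-g)/|\mathcal S|$. Let $Q=Q_p^*$, and for a table $e$ let $b=gV_e-e$.

For small $t>0$, the kernel $p'=p-h^{Q+te}[tb]$ has optimal table $Q+te$. By (A.1), $F_{p'}(Q)\equiv Q-tMb+o(t)$. The hypothesis at $p'$ then yields
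$$\|e+M(gV_e-e)\|\le\rho\|e\|.$$
Let $\mathbf 1_s$ be the indicator of a state $s$. Taking $e=\mathbf 1_s$ gives $\|\mathbf 1_s-(1-g)M\mathbf 1_s\|\le\rho$. Adding the bounds for $e=\mathbf 1_{(s,1)}$ and $e=\mathbf 1_s-\mathbf 1_{(s,1)}$ gives $\|\mathbf 1_s+(2g-1)M\mathbf 1_s\|\le2\rho$. Combining these with weights $2g-1$ and $1-g$ gives $g\le\rho$. Let $g\uparrow\gamma$. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 2

For $i,j\in\mathcal X$, let $\ell^{ij}$ be the zero-sum vector with $\langle\ell^{ij},b\rangle=(Mb)(i)-(Mb)(j)$. Write $\ell|_s$ for the restriction of a vector $\ell$ to the pairs at state $s$.

**Step 1. Testing the contraction.** Let $i$ and $j$ belong to different states $s$ and $s'$. Put $\ell=\ell^{ij}$, and let $u^{ij}$ be the sum of the entries of $\ell|_s$. For any $e\in[0,1]^{\mathcal X}$ with $e(i)=1$ and $e(j)=0$, the hypothesis gives
$$\langle\ell,\ e-(1-\delta)\Pi_\mu e\rangle>0.$$
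A state $r$ contributes
$$\sum_a\ell(r,a)\big[e(r,a)-e(r,\mu(r))\big]+\delta\,e(r,\mu(r))\sum_a\ell(r,a)$$
to the left side. We choose $e$ and $\mu$ one state at a time.

- At $s$, let $\mu$ select $i$. Set $e=0$ on the other pairs where $\ell>0$, and $e=1$ elsewhere. The contribution is $\delta u^{ij}-\sum_{k\ne i}(\ell|_s)_k^+$.
- At $s'$, set $e=0$. The contribution is zero.
- At any other state $r$, let $\mu$ select an entry of smallest absolute value. Among the remaining entries, one sign carries at least a quarter of $\|\ell|_r\|_1$. If it is negative, set $e=1$ on those entries and $e=0$ elsewhere. If it is positive, do the reverse. The contribution is at most $-(1/4-\delta)\|\ell|_r\|_1$.

It follows that
$$\sum_{k\ne i}(\ell^{ij}|_s)_k^++\frac15\sum_{r\ne s,s'}\|\ell^{ij}|_r\|_1<\delta u^{ij}.\tag{B.1}$$
Let $m$ be the maximum of $u^{ij}$ over such $i,j$. By (B.1), $m>0$.

**Step 2. A block-diagonal approximation.** For each $i$, with state $s$, choose some $j(i)$ at another state. Let $B_i$ be the row vector $\ell^{i\,j(i)}|_s$, extended by zero.

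Suppose $j$ and $k$ lie outside $s$. Then $\ell^{ij}-\ell^{ik}=\ell^{kj}$, and by (B.1) its restriction to $s$ has $\ell_1$ norm at most $5\delta m$ when $j,k$ belong to different states. If they belong to the same state, passing through a third state gives $10\delta m$.

Consequently $\|\ell^{ij}-(B_i-B_j)\|_1\le25\delta m$ when $i,j$ belong to different states. For arbitrary $i,j$, the triangle inequality gives the bound $50\delta m$. Since $\ell^{ij}$ sums to zero, the row sums of $B$ differ from each other by at most $50\delta m$. One of them is within $10\delta m$ of $m$, so all are within $60\delta m$ of $m$.

Delete the positive off-diagonal entries of $B$, which total at most $\delta m$ per row by (B.1). Then reset the diagonal so that every row sums to $m$. The resulting matrix $B'$ differs from $B$ by at most $62\delta m$ per row in $\ell_1$. Hence
$$\|\ell^{ij}-(B'_i-B'_j)\|_1\le174\delta m .$$
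These vectors sum to zero, so $\|M-B'\|\le87\delta m$.

The matrix $B'$ is block diagonal, with nonpositive off-diagonal entries and row sums $m$. Therefore $G=m(B')^{-1}$ is stochastic and block diagonal, and $\|G\|\le1$. A Neumann series gives
$$\|mM^{-1}-G\|\le\frac{87\delta}{1-87\delta}\le96\delta.$$

**Step 3. The slow eigenvalue.** Write $\Pi=\Pi_\mu$ and $A=M(I-(1-\delta)\Pi)$. Since $\Pi^2=\Pi$,
$$m\delta A^{-1}=\big(\delta I+(1-\delta)\Pi\big)\,mM^{-1}.$$
This is within $98\delta<1/6$ of $W=\Pi G$. As $G$ fixes state functions, $W$ is a nonzero idempotent of norm at most one.

Extend the span to complex tables by $\max_{i,j}|q(i)-q(j)|$, which preserves the norms of real operators. On the circle $|z-1|=1/2$, the resolvent
$$(z-W)^{-1}=\frac{W}{z-1}+\frac{I-W}{z}$$
has norm at most 6. No eigenvalue can therefore cross this circle along the segment from $W$ to $m\delta A^{-1}$. Thus $m\delta A^{-1}$ has an eigenvalue with $|z-1|<1/2$, and $A$ has the eigenvalue $m\delta/z$. ∎

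### B.2 The Two Instances

Put $\delta=2(1-\gamma)\le10^{-3}$. Let $R$ equal one on $\lfloor|\mathcal S|/2\rfloor$ states and zero on the others, for all actions. Let
$$p^0(s'|s,a)=(1-\delta)\mathbf 1\{s'=s\}+\delta/|\mathcal S|.$$
This MDP is regular, with $Q_0^*\equiv R/\delta$ and $P^0_\mu\equiv(1-\delta)\Pi_\mu$. The probability that the reward changes in one step lies in $[\delta/3,2\delta/3]$, so $\sigma^2(x)>1/(4\delta)$ for every $x$. All policies are greedy, so Lemmas 1 and 2 provide $m$ and $G$.

Fix a state $s_0$ and set
$$\mathcal B_1=\{(s,a):a\ne1\},\qquad\mathcal B_2=\{(s_0,a):a\ne1\},\qquad p^i=p^0-\theta\,h^{Q_0^*}[\mathbf 1_{\mathcal B_i}],$$
with $h$ as in (A.2). Then $Q_i^*\equiv Q_0^*-\theta\mathbf 1_{\mathcal B_i}$, and $\|Q_1^*-Q_2^*\|=\theta$. The MDP $p^1$ has the unique optimal policy $\mu_1$. In $p^2$, all actions tie at every state except $s_0$.

By continuity, we can fix $\theta>0$ so small that both MDPs are regular with $\sigma^2\ge1/(4\delta)$, and:

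- $M_{p^1}(I-P^1_{\mu_1})$ has an eigenvalue $\lambda$ with $|\lambda|\le2m\delta$;
- $mM_{p^2}^{-1}=G+\Delta$ with $\|\Delta\|\le100\delta$, and $\|P^2-P^0\|\le\delta$.

On either MDP, let $e_t=Q_t-Q^*$ and $w_t=\hat F(Q_t)-F(Q_t)$. Let $\mathcal F_t$ be the history before iteration $t$, and write $\|e_t\|_{L^2}=(\mathbb E\|e_t\|^2)^{1/2}$. Put $\alpha_t=m\eta_t$, and call $\sum_{t_0\le t<t_1}\alpha_t$ the *length* of $[t_0,t_1)$.

Since $\|F(Q_t)-Q_t\|\le2\|e_t\|$, conditional Jensen gives $\|e_{t+1}\|_{L^2}\ge(1-2\eta_t)\|e_t\|_{L^2}$. If the step sizes on $[t,T)$ are at most $1/4$, then
$$\|e_t\|_{L^2}\le\exp\Big(4\sum_{t\le k<T}\eta_k\Big)\|e_T\|_{L^2}.\tag{B.2}$$

Let $V^\circ_e(s)$ be the maximum of $e(s,\cdot)$ over the optimal actions at $s$. By Lemma 1(a),
$$e_{t+1}\equiv e_t+\eta_t\big[M(PV^\circ_{e_t}-e_t)+w_t+\zeta_t\big].\tag{B.3}$$
The remainder $\zeta_t$ is $o(\|e_t\|)$ near zero and $O(\|e_t\|)$ everywhere. Splitting on the event $\|e_t\|\le\sqrt\epsilon$ shows that $\mathbb E\|\zeta_t\|=o(\epsilon)$ whenever $\|e_t\|_{L^2}\le\epsilon$, uniformly in $t$ and in the step sizes.

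### B.3 A Lower Bound on the Noise

The next lemma is a Cramér–Rao bound for the accumulated noise.

**Lemma 3.** *Consider either MDP. Fix $\ell_0>0$, a pair $x$, and a real linear functional $\phi$ on the quotient with $\phi(M\mathbf 1_x)=1$. For all sufficiently small $\epsilon$, if $\|e_t\|_{L^2}\le\epsilon$ for $t_0\le t\le t_1$, then:*

*(a) $\eta_t\le C\epsilon$ for $t_0\le t<t_1$, where $C$ does not depend on $\epsilon$ or the step sizes.*

*(b) If $\ell=\sum_{t_0\le t<t_1}\eta_t\ge\ell_0$, and $\nu$ is the expected number of calls at $x$ during $[t_0,t_1)$, then*
$$\mathbb E\Big|\sum_{t_0\le t<t_1}\eta_t\phi(w_t)\Big|\ge\frac{\ell\,\sigma(x)}{48\sqrt\nu}.$$

*Proof.* Let $Y_t=\phi(w_t)$, and let $Z_t$ be the variable $Z_x$ of Lemma 1(c) at iteration $t$. It has conditional mean zero, and Wald's identity gives $\sum_t\mathbb EZ_t^2=\nu/\sigma^2(x)$.

Choose $r>0$ such that $\mathbb E[Y_tZ_t|\mathcal F_t]\ge3/4$ on the event $\mathcal E_t=\{\|e_t\|\le r\}$. On this event, $Y_t$ has bounded conditional second moment and $Z_t^2$ is conditionally uniformly integrable. Truncation therefore gives constants $c',K'>0$ such that, with $U_t=\min(|Y_tZ_t|,K')$,
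$$\mathbb E[|Y_t|\mid\mathcal F_t]\ge c',\qquad\mathbb E[U_t\mid\mathcal F_t]\ge\tfrac12\qquad\text{on }\mathcal E_t.$$
Also $\mathbb P(\mathcal E_t^c)\le\epsilon^2/r^2$. The recursion gives $\eta_t\mathbb E\|w_t\|\le4\epsilon$, and (a) follows.

By (a), the martingale $\sum\eta_t(U_t-\mathbb E[U_t|\mathcal F_t])$ has variance $O(\epsilon\ell)$. Moreover $\mathbb E\sum\eta_t\mathbf 1_{\mathcal E_t^c}\le\ell\epsilon^2/r^2$. For small $\epsilon$, we thus have $\sum\eta_t|Y_tZ_t|\ge\ell/4$ with probability at least $3/4$. By Markov's inequality, $\sum Z_t^2\le4\nu/\sigma^2(x)$ with probability at least $3/4$. Cauchy–Schwarz gives
$$\Big(\sum\eta_t^2Y_t^2\Big)^{1/2}\ge\frac{\ell\,\sigma(x)}{8\sqrt\nu}$$
with probability at least $1/2$.

Burkholder's inequality [13, Theorem 3.1] states that a finite sum $X=\sum d_t$ of martingale differences satisfies $a\,\mathbb P((\sum d_t^2)^{1/2}>a)\le3\mathbb E|X|$ for all $a>0$. Applying it with $d_t=\eta_tY_t$ proves (b). ∎

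### B.4 The Cost of Staying Accurate

**Proposition 1.** *There is an absolute constant $c_1>0$ such that the following holds on $p^2$ for all sufficiently small $\epsilon$. If $[t_0,t_1)$ has length at least $1/(24\delta)$ and $\|e_t\|_{L^2}\le\epsilon$ for $t_0\le t\le t_1$, then*
$$(t_1-t_0)\bar N\ge\frac{c_1n}{\delta^4\epsilon^2}.$$

*Proof.* By Lemma 3(a), we may assume $\alpha_t\le1/2$. Let $k=\lfloor1/(108\delta)\rfloor\ge1/(216\delta)$. Shorten the interval so that it consists of $k$ consecutive triples of blocks, each block having length in $[1,3/2]$. Its total length is then at most $1/(24\delta)$.

Let $z_t=V^\circ_{e_t}-e_t$. This table is nonnegative at all states other than $s_0$, and $z_t(s_0,1)=0$. Also
$$\|(P^2V^\circ_{e_t}-e_t)-z_t\|\le2\delta\|e_t\|.$$
Multiplying (B.3) by $mM^{-1}$ gives
$$(G+\Delta)(e_{t+1}-e_t)\equiv\alpha_t\big(z_t+M^{-1}w_t+d_t\big),\qquad\mathbb E\|d_t\|\le3\delta\epsilon.\tag{B.4}$$

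**Step 1. Accuracy forces small gaps between tied actions.** Let $x$ be a pair at a state other than $s_0$. Subtract entry $(s_0,1)$ of (B.4) from entry $x$, sum over the interval, and take expectations. This gives
$$\sum_t\alpha_t\mathbb Ez_t(x)\le2(1+100\delta)\epsilon+\epsilon/8\le3\epsilon.\tag{B.5}$$

**Step 2. Choosing a short interval.** Among these pairs, let $x$ have the smallest expected number of calls, denoted $\nu$. Then $\nu\le2(t_1-t_0)\bar N/n$. Let $x'$ be another pair at the same state, and put
$$y_t=\mathbb E\big[z_t(x)+z_t(x')+(Gz_t)(x)+(Gz_t)(x')\big]\ge0.$$
Since $G$ is stochastic and block diagonal, (B.5) gives $\sum\alpha_ty_t\le12\epsilon$.

Fewer than half of the triples have $\sum\alpha_ty_t>24\epsilon/k$. Fewer than half have more than $2\nu/k$ expected calls at $x$. Choose a triple with neither property. Pick $\tau_0$ in its first block and $\tau_1$ in its third with $y_{\tau_0},y_{\tau_1}\le24\epsilon/k$. The length of $[\tau_0,\tau_1)$ lies in $[1,9/2]$.

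**Step 3. Small gaps force small noise.** Let $\phi_0(q)=q(x)-q(x')$. Since $G$ fixes state functions, $\phi_0(Ge_t)=-\phi_0(Gz_t)$. Applying $\phi_0$ to (B.4) and summing over $[\tau_0,\tau_1)$ gives
$$\mathbb E\Big|\sum\alpha_t\phi_0(M^{-1}w_t)\Big|\le y_{\tau_0}+y_{\tau_1}+\sum\alpha_ty_t+200\delta\epsilon+14\delta\epsilon\le C_1\delta\epsilon,$$
where $C_1$ is absolute. Lemma 3(b), with $\phi=\phi_0\circ M^{-1}$ and $\ell_0=1/m$, bounds the left side from below by
$$\frac{\sigma(x)}{48\sqrt{2\nu/k}}\ge\frac{1}{2000\,\delta\sqrt\nu}.$$
Hence $\nu\ge(2000C_1)^{-2}\delta^{-4}\epsilon^{-2}$, which proves the claim. ∎

### B.5 The Speed of Forgetting

**Proposition 2.** *There is $c_2>0$, depending on the sampler and the class, such that the following holds on $p^1$ for every fixed $\Lambda$ and all sufficiently small $\epsilon$. Suppose $t_0<t_1\le T$, the step sizes on $[t_0,T)$ are at most $1/4$, $[t_0,t_1)$ has length at least 1, and $[t_0,T)$ has length at most $\Lambda$. If $\|e_T\|_{L^2}\le\epsilon$, then*
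$$t_1-t_0\ge c_2\exp(-6\delta\Lambda)\,\epsilon^{-2}.$$

*Proof.* By (B.2), $\|e_t\|_{L^2}\le\exp(4\Lambda/m)\epsilon$ for $t_0\le t\le T$. On this interval, $\eta_t=O_\Lambda(\epsilon)$ by Lemma 3(a), and $\mathbb E\|\zeta_t\|=o(\epsilon)$.

Let $\psi$ be a complex left eigenfunctional of $M(I-P_{\mu_1})$ for $\lambda$, of norm one, and let $y_t=\psi(e_t)$. Since the optimal policy is unique, (B.3) gives
$$y_{t+1}=(1-\lambda\eta_t)y_t+\eta_t\psi(w_t)+\eta_t\psi(\zeta_t).$$
By conditional Jensen,
$$\mathbb E|y_{t+1}|\ge(1-2\delta\alpha_t)\mathbb E|y_t|-\eta_t\,o(\epsilon).$$
Iterating backward from $T$ shows that $\mathbb E|y_t|\le2\exp(3\delta\Lambda)\epsilon$ throughout, once $\epsilon$ is small.

Let $\Lambda_1\ge1$ be the length of $[t_0,t_1)$. Summing the recursion over that interval gives
$$\mathbb E\Big|\sum\eta_t\psi(w_t)\Big|\le(2+2\delta\Lambda_1)\cdot2\exp(3\delta\Lambda)\epsilon+o(\epsilon)\le7\Lambda_1\exp(3\delta\Lambda)\epsilon.$$
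As $M$ is invertible, the real or imaginary part of $\psi$ is nonzero on some $M\mathbf 1_x$. Apply Lemma 3(b) to a multiple of that part, with $\nu\le(t_1-t_0)\bar N$. It bounds the left side from below by $c'\Lambda_1/\sqrt{t_1-t_0}$, where $c'>0$ does not depend on $\Lambda$. The claim follows. ∎

### B.6 Proof of Theorem 2

**Part (1): Theorem 2(a).** Let $C_*=c_1n/(2\delta^4\bar N)$, and suppose that $\mathrm{err}_t\le C_*/t$ for all large $t$. Lemma 3(a) gives $\eta_t\to0$.

If $\sum\eta_t<\infty$, then (B.2) forces $e_t\equiv0$ almost surely, for some finite $t$, on both MDPs. This is impossible: both kernels are positive, so the two laws of $Q_t$ are mutually absolutely continuous, while $Q_1^*\not\equiv Q_2^*$. Hence $\sum\eta_t=\infty$.

Cut the tail of the time axis into intervals $[T_j,T_{j+1})$ with lengths in $[1/(24\delta),1/(12\delta)]$. Proposition 1 with $\epsilon^2=C_*/T_j$ gives $T_{j+1}\ge3T_j$ for large $j$.

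Fix $k\ge1$. Apply Proposition 2 with $t_0=T_j$, $t_1=T_{j+1}$, $T=T_{j+k}$ and $\Lambda=k/(12\delta)$. For large $j$,
$$T_{j+1}\ge\frac{c_2}{C_*}\exp(-k/2)\,T_{j+k}\ge\frac{c_2}{C_*}\exp(-k/2)\,3^{k-1}T_{j+1}.$$
This is false for large $k$. Therefore $\limsup_t t\,\mathrm{err}_t\ge C_*$, and $\delta=2(1-\gamma)$ gives (a).

**Part (2): Theorem 2(b).** If $(T+1)\alpha_T\ge1/(12\delta)$, then $[T,2T)$ has length at least
$$\frac1{12\delta}\sum_{t=T}^{2T-1}\frac1{t+1}\ge\frac1{24\delta},$$
and Proposition 1 finishes the proof. We may therefore assume that
$$\alpha_t\le\frac1{12\delta(t+1)}\qquad\text{for all }t\le T.\tag{B.6}$$

Let $t^\circ\le T$ be the smallest index such that all step sizes on $[t^\circ,T)$ are at most $1/4$. We claim that the length of $[t^\circ,T)$ tends to infinity as $\epsilon\to0$, uniformly over the schedules considered.

- If $t^\circ=0$, this follows from (B.2), because $\|Q_0-Q_i^*\|\ge\theta/2$ for some $i\in\{1,2\}$.
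- If $t^\circ>0$, then $\eta_{t^\circ-1}>1/4$. So $t^\circ\le1/(3m\delta)$ by (B.6), and $\eta_t\ge1/(4(t+1))$ for all $t\ge t^\circ$. Lemma 3(a) gives $\eta_T=O(\epsilon)$, so $T\to\infty$. The claim follows from the divergence of the harmonic series.

Fix $\Lambda>0$. For small $\epsilon$, we can choose $t^\circ\le t_0<t_1\le T$ such that $[t_1,T)$ has length in $[\Lambda,\Lambda+m]$ and $[t_0,t_1)$ has length in $[1,1+m]$. Proposition 2 gives
$$t_1\ge c_2\exp\big(-6\delta(\Lambda+1+2m)\big)\epsilon^{-2}.$$
By (B.6), $\Lambda\le\log(T/t_1)/(12\delta)$. Hence
$$T\ge c_2\exp\big(6\delta\Lambda-6\delta(1+2m)\big)\epsilon^{-2}.$$
Choose $\Lambda$ so that the coefficient of $\epsilon^{-2}$ is at least $c_1n/(\delta^4\bar N)$, and then choose $\epsilon_0$ accordingly. ∎

### B.7 Proof of Theorem 3

Write $\beta=1-\gamma$ and $\bar\sigma^2=\sigma^2+1$. Vector inequalities and squares are entrywise.

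**Part (1): a variance inequality.** Let $W=\max Q^*-Q^*\in[0,1/\beta]$ and $U(s)=\min_aW(s,a)$. The optimal gain lies in $[0,1]$, so the Bellman equation gives $|PU-W|\le1$. Also $PU^2\le P_\mu W^2$ for every $\mu$. Since $\sigma^2=PU^2-(PU)^2$,
$$\bar\sigma^2\le(P_\mu-I)W^2+3/\beta\qquad\text{for every }\mu.\tag{B.7}$$

**Part (2): Theorem 3(a).** By (2.1), $e_{t+1}\equiv e_t+\eta_t((P_t-I)e_t+w_t)$, where each $P_t$ is some $P_\mu$. Set
$$z_0=0,\qquad z_{t+1}=(1-\eta_t)z_t+\eta_tw_t,\qquad y_t=e_t-z_t,\qquad\Gamma_t=I+\eta_t(P_t-I).$$
Then
$$y_{t+1}\equiv\Gamma_ty_t+\eta_tP_tz_t,\qquad\|\Gamma_{T-1}\cdots\Gamma_{t+1}\|\le\prod_{t<k<T}(1-\beta\eta_k)=\frac{\eta_{T-1}}{\eta_t}.\tag{B.8}$$

The weights of $w_0,\dots,w_{t-1}$ in $z_t$ are each at most $\eta_{t-1}$ and sum to at most one. Split $w_t=w_t^*+w_t'$, where $w_t^*(x)=V^*(s'_x)-PV^*(x)$. Then $\|w_t^*\|_\infty\le1/\beta$ and $\|w_t'\|_\infty\le\|e_t\|$. Therefore
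$$\|z_t\|_{L^2}=O(t^{-1/2})\Big(1+\max_{k<t}\|e_k\|_{L^2}\Big).$$
By (B.8), the same estimate holds for $e_t$. It follows that $\|e_t\|_{L^2}$ is bounded, and hence tends to zero.

Let $\chi_t=\max_x|z_t(x)|/\bar\sigma(x)$. The terms $w'$ contribute $o(1/t)$ to $\mathbb E\chi_t^2$. Bernstein's inequality and a union bound for the terms $w^*$ give
$$\mathbb E\chi_t^2\le\frac{C\log n}{\beta t}\qquad\text{for all }t\ge t_*,\tag{B.9}$$
where $t_*\ge1/\beta$ is a constant depending on the instance and on $Q_0$.

Consider the dyadic block $[u,v)$ of integers with $2^{-j-1}T\le t<2^{-j}T$. Its step sizes sum to at most $2/\beta$. Put $\Phi_t=\Gamma_{v-1}\cdots\Gamma_{t+1}$ and $f=\bar\sigma^2+W^2\le3/\beta^2$. By (B.7), $P_t\bar\sigma^2\le(P_t-I)f+3/\beta$. Since $\eta_t\Phi_t(P_t-I)=\Phi_{t-1}-\Phi_t$, telescoping gives
$$\sum_{u\le t<v}\eta_t\Phi_tP_t\bar\sigma^2\le9/\beta^2.$$
By Jensen and Cauchy–Schwarz,
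$$\Big\|\sum_{u\le t<v}\eta_t\Phi_tP_tz_t\Big\|_\infty\le\frac3\beta\Big(\sum_{u\le t<v}\eta_t\chi_t^2\Big)^{1/2}.$$

When $u\ge t_*$, the later factors in (B.8) multiply this by at most $C2^{-j}$. By (B.9), the block contributes at most $C2^{-j/2}\beta^{-2}\sqrt{\log n/T}$ to $\|y_T\|_{L^2}$. The initial error and the blocks with $u<t_*$ contribute $O(1/T)$. Finally, $\|z_T\|_{L^2}\le C\beta^{-3/2}\sqrt{\log n/T}$ by (B.9). Summing over $j$ proves (a).

**Part (3): Theorem 3(b).** The event $\gamma_1(\hat p)>(1+\gamma)/2$ has exponentially small probability, and the error on it is bounded. Outside this event, (2.1) shows that $e=\hat Q-Q^*$ satisfies
$$e\equiv P_\mu e+z+z',\qquad z=(\hat P-P)V^*,\qquad z'=(\hat P-P)(V_{\hat Q}-V^*).$$
Since $\|\hat Q\|\le2/\beta$, we have $\|e\|=O(|\hat p-p|)$. Thus $z'$ is $O(1/T)$ in $L^2$.

Let $\ell=\lceil1/\beta\rceil$. By (B.7) and Cauchy–Schwarz,
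$$\sum_{k<\ell}P_\mu^k\bar\sigma\le\big(\ell(\beta^{-2}+3\ell/\beta)\big)^{1/2}\le4\beta^{-3/2}.$$
Since $\|P_\mu^\ell\|\le\exp(-1)$, expanding $e\equiv\sum_kP_\mu^k(z+z')$ gives
$$\|e\|\le C\beta^{-3/2}\max_x\frac{|z(x)|}{\bar\sigma(x)}+\frac{\|z'\|}{\beta}.$$
By Bernstein's inequality, the maximum has second moment at most $C\log n/T$ for large $T$. This proves (b). ∎
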